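# Large-Data Limits of the Functional Estimator of the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional EMUS estimates a marginal likelihood from posterior samples drawn on a grid of hyperparameter values. For a fixed model it is consistent, even with one sample per grid point. We ask what it estimates when the number $d$ of latent variables grows, and show that the answer is determined by the EM algorithm. With $e^{\alpha d+o(d)}$ samples, the normalized logarithm of the estimate converges to an explicit quasi-potential of the EM map. The relative error vanishes if $\alpha$ exceeds the largest Kullback–Leibler rate between the posteriors at consecutive EM iterates, and the estimate is wrong by an exponential factor if $\alpha$ is smaller. With polynomially many samples, the curvature of the limit is the observed information times one plus the fraction of missing information. In a well-specified random effect model, the maximizer then converges to the wrong mode. The Vardi estimator has the correct limit with one sample per grid point.

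**Keywords:** umbrella sampling, normalizing constants, EM algorithm, large deviations

**MSC2020 subject classifications:** Primary 65C05; Secondary 60F10, 62F15

## 1 Introduction

This article concerns Monte Carlo estimation of a marginal likelihood when there are many latent variables. We answer two questions about a recently proposed estimator. The first is which function it converges to under a given sampling budget. The second is how large the budget must be for that function to be the marginal likelihood.

Let $y$ be data, $\theta$ latent variables, and $\lambda$ a hyperparameter in a compact convex set $\Lambda\subset\mathbb R^p$. The target is
$$
\lambda\mapsto p(y|\lambda)=\int p(y|\theta,\lambda)\,p(\theta|\lambda)\,\mathrm d\theta .
$$
Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) draw samples from $p(\theta|y,\lambda)$ on a grid, apply the eigenvector method for umbrella sampling (EMUS) of Thiede et al. (2016), and extend the result to all of $\Lambda$. They observe that EMUS computes the stationary distribution of an estimated Gibbs sampler. They prove uniform consistency when either the number of samples per grid point or the number of grid points increases.

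Both results hold the model fixed. Their experiment in growing dimension shrinks the grid at rate $d^{-1/2}$, which is possible only once the mode has been located. We study a third regime, in which $\Lambda$ stays fixed while the number of latent variables, the resolution of the grid and the sampling effort grow together.

In this regime a Gibbs step is an EM step perturbed by two small noises, one from drawing $\theta$ and one from drawing $\lambda$. The marginal likelihood away from its modes is encoded in rare moves against the direction of EM, to which both noises contribute. EMUS integrates out the second noise exactly, but it sees the first only through samples, and these miss sufficiently rare events. The resulting error has a deterministic limit.

Theorem 1 identifies this limit for every exponential rate of sampling effort, any $p$, and any finite number of modes. For polynomial effort, the estimate in a Gaussian model is the marginal likelihood raised to the power $1+\gamma$, up to subexponential factors, where $\gamma$ is the fraction of missing information. When $\gamma$ varies across $\Lambda$, the ranking of the modes can be reversed (Proposition 3).

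Theorems 2 and 3 give the exact exponential order of the effort that removes the error. For uniform relative accuracy it is
$$
\exp\Big\{\max_\lambda \mathrm{KL}\big(p(\theta|y,\lambda)\,\big\|\,p(\theta|y,M\lambda)\big)\Big\},
$$
where $M$ is the EM map and the divergence is understood to first order in $d$. Refining the grid does not lower this threshold.

## 2 Eigenvector methods with many latent variables

Section 2.1 recalls the estimator and Section 2.2 defines the asymptotic regime. Section 2.3 introduces the quantities that link the estimator to EM. Section 2.4 reviews related work.

### 2.1 The functional EMUS estimator

We absorb the prior into $\psi_\lambda(\theta)=p(y|\theta,\lambda)p(\theta|\lambda)p(\lambda)$. Write $u(\lambda)\propto\int\psi_\lambda(\theta)\,\mathrm d\theta$, and let $\pi_\lambda\propto\psi_\lambda$ be the local density. Given a grid $\Lambda^s=\{\lambda_i\}_{i=1}^L$ and samples $\theta_i^{(n)}\sim\pi_{\lambda_i}$, $n=1,\dots,N_i$, define
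$$
\kappa(\theta,\lambda)=\frac{\psi_\lambda(\theta)}{\sum_j\psi_{\lambda_j}(\theta)},\qquad
f(\lambda,\lambda')=\int\kappa(\theta,\lambda')\pi_\lambda(\theta)\,\mathrm d\theta,\qquad
\hat f(\lambda_i,\lambda')=\frac1{N_i}\sum_{n}\kappa(\theta_i^{(n)},\lambda').
$$
The matrices $\boldsymbol F_{ij}=f(\lambda_i,\lambda_j)$ and $\widehat{\boldsymbol F}_{ij}=\hat f(\lambda_i,\lambda_j)$ are stochastic. The first is the transition matrix of the griddy Gibbs sampler, and
$$
u(\lambda)f(\lambda,\lambda')=u(\lambda')f(\lambda',\lambda).\tag{1}
$$
The functional EMUS estimator is the solution of
$$
\hat u(\lambda)=\sum_i\hat u_i\,\hat f(\lambda_i,\lambda),\qquad \lambda\in\Lambda,\tag{2}
$$
where a subscript $i$ denotes evaluation at $\lambda_i$. As in Papaspiliopoulos et al. (2026), the normalization is $\sum_i u_i=\sum_i\hat u_i=L$.

### 2.2 Large-data asymptotics

All these objects now depend on an index $d\to\infty$, and the data are a fixed sequence. The five assumptions of this subsection hold throughout. The first two concern the model.

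**(Model)** We have $\psi_\lambda(\theta)=\varphi_d(\theta)\exp\{dH(\lambda,X_d(\theta))\}$, where $X_d$ takes values in a closed convex subset $\mathcal X$ of a separable Banach space. The function $H$ is affine in $x$, and $H$ and $\nabla_\lambda H$ are jointly continuous.

**(LDP)** The image $\mu_d$ of $\varphi_d(\theta)\,\mathrm d\theta$ under $X_d$ satisfies the large deviation upper bound on compact sets and lower bound on open sets, with speed $d$. The rate $R:\mathcal X\to(-\infty,\infty]$ is convex, lower semicontinuous and not identically infinite. For each $t>0$ there is a compact $\mathcal X_t$ such that $\sup_\lambda\pi_\lambda(X_d\notin\mathcal X_t)\le e^{-td}$ for large $d$.

If the complete-data model is a possibly curved exponential family, $X_d$ is the averaged sufficient statistic. For other smooth models one can take $X_d(\theta)=d^{-1}\log\psi_\cdot(\theta)\in C^1(\Lambda)$ and $H(\lambda,x)=x(\lambda)$, so the substantive assumption is (LDP). Section 4 verifies it for random effect models.

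Define
$$
J(\lambda,x)=H(\lambda,x)-R(x),\qquad \ell(\lambda)=\sup_xJ(\lambda,x),\qquad I_\lambda(x)=\ell(\lambda)-J(\lambda,x),
$$
and rescale $\varphi_d$ so that $\max\ell=0$. The remaining assumptions are the following.

**(UniqueEM)** For each $\lambda$, the function $J(\lambda,\cdot)$ has a unique maximizer $e(\lambda)$, and $H(\cdot,e(\lambda))$ has a unique maximizer $M\lambda$.

**(FineGrid)** We have $\sup_\lambda\min_i|\lambda-\lambda_i|\to0$ and $\log L=o(d)$.

**(Effort)** The samples are independent, and $\max_i|d^{-1}\log N_i-\alpha|\to0$ for some $\alpha\in[0,\infty)$.

The case $\alpha=0$ contains every such design of polynomial cost, including dense grids with $N_i=1$. Almost sure statements hold however the samples for different $d$ are coupled. The next lemma is proved in Appendix A.

**Lemma 1.**

1. *The function $\ell$ is continuous, and $d^{-1}\log u\to\ell$ uniformly.*
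2. *The sets $\{(\lambda,x):I_\lambda(x)\le t\}$ are compact.*
3. *If $\nu_d\to\lambda$, the laws of $X_d$ under $\pi_{\nu_d}$ satisfy a large deviation principle with rate $I_\lambda$.*

### 2.3 Connection to the EM algorithm

The function $J$ is the free energy of Neal and Hinton (1998). Thus $e$ is the E-step, and $M$ is the EM map of Dempster, Laird and Rubin (1977) for the limiting log-likelihood $\ell$. Both maps have compact graphs, so they are continuous. The auxiliary function $Q(\lambda'|\lambda)=H(\lambda',e(\lambda))$ satisfies
$$
\ell(\lambda')-\ell(\lambda)\ge Q(\lambda'|\lambda)-Q(\lambda|\lambda).\tag{3}
$$
Exchanging $\lambda$ and $\lambda'$ gives an upper bound that agrees with (3) to first order. Hence $\nabla\ell(\lambda)=\nabla_1Q(\lambda|\lambda)$.

We also define
$$
D(x,\lambda)=\max_{\nu\in\Lambda}H(\nu,x)-H(\lambda,x),\qquad K(\lambda)=I_{M\lambda}(e(\lambda)).
$$
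By Lemma 1, $K(\lambda)$ is the limit in $\pi_\lambda$-probability of $d^{-1}\log(\pi_\lambda/\pi_{M\lambda})$. We call it the Kullback–Leibler rate of the EM step. The ascent property of EM reads
$$
\ell(M\lambda)-\ell(\lambda)=D(e(\lambda),\lambda)+K(\lambda).\tag{4}
$$
It follows that $K$ is continuous, that $\ell(M\lambda)>\ell(\lambda)$ unless $M\lambda=\lambda$, and that every accumulation point of an EM orbit is a fixed point.

The central object of the article is the cost
$$
c_\alpha(\lambda,\lambda')=\min\{I_\lambda(x)+D(x,\lambda'):\ I_\lambda(x)\le\alpha\},\qquad 0\le\alpha\le\infty .
$$
Its two terms correspond to the two noises in a Gibbs step. The constraint removes values of $X_d$ that are too rare to occur among $e^{\alpha d}$ samples. In particular,
$$
c_0(\lambda,\lambda')=Q(M\lambda|\lambda)-Q(\lambda'|\lambda).
$$

**Lemma 2.** *The function $c_\alpha$ is continuous, and:*

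*(a) $c_\alpha(\lambda,\lambda')\ge0$, with equality if and only if $\lambda'=M\lambda$;*

*(b) $c_\alpha(\lambda,\lambda')\ge\ell(\lambda)-\ell(\lambda')$, with equality if and only if $\lambda=M\lambda'$ and $K(\lambda')\le\alpha$.*

*Proof.* Continuity and attainment of the minimum are checked in Appendix A. Part (a) follows from (UniqueEM). For (b), the definitions give
$$
I_\lambda(x)+D(x,\lambda')=\ell(\lambda)-\ell(\lambda')+I_{\lambda'}(x)+D(x,\lambda).\tag{5}
$$
The last two terms vanish only for $x=e(\lambda')$ and $\lambda=M\lambda'$. In that case $I_\lambda(x)=K(\lambda')$. ∎

Part (b) says that the only moves whose cost equals their loss in log-likelihood are reversed EM steps. Such a step is available only if $\alpha\ge K$.

### 2.4 Related results

Dinner et al. (2020) bound the asymptotic variance of EMUS polynomially in a low-temperature limit. Lee, Santana-Gijzen and Weare (2026) prove finite-sample relative error bounds for a sparse version of EMUS. In both works the user can narrow the windows as the problem becomes harder, whereas here the model dictates them.

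The bounds of Lee et al. require paths along which $\min(\boldsymbol F_{ij},\boldsymbol F_{ji})$ is not small. By Lemmas 2 and 3, this minimum is exponentially small away from the fixed points of $M$, even for neighbouring grid points. Micaletto (2026) gives finite-sample bounds for the estimator of Vardi (1985), which behaves differently in our regime (Section 5.3). We know of no earlier result that identifies the limit of EMUS when it is undersampled, or its sharp sample size.

Several of our ideas are borrowed. Truncating a rate function at the logarithm of the sample size is the mechanism of the random energy model (Derrida, 1981), which Palassini and Ritort (2011) applied to free energy estimation. Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples. For EMUS, the problem is to find which pairs of local densities matter, and what the eigenvector does when they are undersampled.

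Quasi-potentials and their tree formula are due to Freidlin and Wentzell (2012, Chapter 6), with a discrete-time version by Kifer (1990). Our transition matrix is random and its state space changes with $d$, so we give a direct proof, based on the max-balancing of Schneider and Schneider (1991).

Sahu and Roberts (1999) relate the convergence rates of EM and the Gibbs sampler. Stochastic EM (Nielsen, 2000) is complementary to the chain found here for $\alpha=0$, since it keeps the noise in $\theta$ and drops the noise in $\lambda$.

## 3 The limit of the functional estimator

We start from the behaviour of the kernels, which is proved in Appendix A.

**Lemma 3.** *Uniformly in $i$ and $\lambda\in\Lambda$,*
$$
d^{-1}\log f(\lambda,\lambda_i)=-c_\infty(\lambda,\lambda_i)+o(1),\qquad
d^{-1}\log\hat f(\lambda_i,\lambda)=-c_\alpha(\lambda_i,\lambda)+o(1)\quad(a.s.).
$$

The cost of a path $\nu_0,\dots,\nu_T$ is $\sum_kc_\alpha(\nu_{k-1},\nu_k)$. Let $c_\alpha^{(T)}(\lambda,\lambda')$ be the least cost of a $T$-step path from $\lambda$ to $\lambda'$, and let $S_\alpha=\inf_{T\ge1}c_\alpha^{(T)}$. These functions are continuous, because moving an endpoint changes only one step. In this section we add the following assumption.

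**(FinFix)** The set $\mathcal A$ of fixed points of $M$ is finite.

For $a\in\mathcal A$, let $-h(a)$ be the minimum of $\sum_{b\to b'}S_\alpha(b,b')$ over spanning trees on $\mathcal A$ directed towards $a$. Set
$$
\ell_\alpha(\lambda)=\max_{a\in\mathcal A}\{h(a)-S_\alpha(a,\lambda)\}-\max_{a\in\mathcal A}h(a).
$$
If there is a single fixed point $a$, then $\ell_\alpha=-S_\alpha(a,\cdot)$.

**Theorem 1.** *Under (FinFix),*
$$
\lim_{d\to\infty}\ \sup_{\lambda\in\Lambda}\big|d^{-1}\log\hat u(\lambda)-\ell_\alpha(\lambda)\big|=0\quad(a.s.).
$$

*Proof.* Fix a realization on which Lemma 3 holds, and drop the subscript $\alpha$ from $c$ and $S$. By (2) and (FineGrid), the function $W_d=d^{-1}\log\hat u$ satisfies, uniformly,
$$
W_d(\lambda')=\max_i\{W_d(\lambda_i)-c(\lambda_i,\lambda')\}+o(1),\qquad \max_iW_d(\lambda_i)=o(1).
$$
As functions of $\lambda'$, these maxima are bounded and equicontinuous. So every subsequence of $W_d$ has a further subsequence that converges uniformly. Its limit $W$ satisfies $\max W=0$ and
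$$
W(\lambda')=\max_\lambda\{W(\lambda)-c(\lambda,\lambda')\}.\tag{6}
$$
We show in three steps that $W=\ell_\alpha$.

*Step 1: $W$ is determined by its values on $\mathcal A$.* We claim that
$$
W(\lambda)=\max_{a\in\mathcal A}\{W(a)-S(a,\lambda)\}.\tag{7}
$$
Iterating (6) gives the inequality "$\ge$". For the converse, set $\nu_0=\lambda$ and choose $\nu_{n+1}$ with $W(\nu_n)=W(\nu_{n+1})-c(\nu_{n+1},\nu_n)$. Since $W$ is bounded, $c(\nu_{n+1},\nu_n)\to0$.

By Lemma 2(a), $M$ therefore maps the compact set of accumulation points of $(\nu_n)$ into itself. A maximizer $a$ of $\ell$ on this set is a fixed point, by (4). Letting $\nu_n\to a$ along a subsequence in $W(\lambda)\le W(\nu_n)-S(\nu_n,\lambda)$ proves (7).

*Step 2: the values on $\mathcal A$ are balanced.* We claim that for every partition of $\mathcal A$ into nonempty sets $A_1,A_2$,
$$
\max_{a\in A_1,\,b\in A_2}\{W(a)-S(a,b)\}=\max_{a\in A_1,\,b\in A_2}\{W(b)-S(b,a)\}.\tag{8}
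$$
Call the two sides $\chi_1$ and $\chi_2$, and suppose that $\chi_1>\chi_2$. For $k=1,2$, put
$$
W_k=\max_{a\in A_k}\{W(a)-S(a,\cdot)\}.
$$
Then $W=\max(W_1,W_2)$ and $W_k(\lambda')\ge W_k(\lambda)-S(\lambda,\lambda')$. In particular, each $W_k$ is nondecreasing along EM orbits.

Choose $\chi_2<s_1<s_2<\chi_1$ so that $[s_1,s_2]$ avoids the finite set $W_2(\mathcal A)$. There is a $T$ such that
$$
W_2(\lambda)\ge s_1\quad\Longrightarrow\quad W_2(M^T\lambda)>s_2\ \text{ and }\ W_1(\lambda)\le\chi_1.\tag{9}
$$
To see the first conclusion, note that the compact set $\{s_1\le W_2\le s_2\}$ contains no fixed point. So $\ell\circ M-\ell$ is bounded away from zero on it, and orbits spend a bounded number of steps there. For the second, the orbit of $\lambda$ accumulates at a fixed point $b$ with $W_2(b)\ge s_1$. Since $W_2\le\chi_2$ on $A_1$, we have $b\in A_2$, and so $W_1(\lambda)\le W_1(b)\le\chi_1$.

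Let $\zeta=\min\{\max(W_2,s_1),s_2\}$, and let $\widehat{\boldsymbol F}^{(T)}$ be the $T$-th power of $\widehat{\boldsymbol F}$. Stationarity gives
$$
\sum_{i,j}\hat u_i\widehat{\boldsymbol F}^{(T)}_{ij}(\zeta_j-\zeta_i)_+=\sum_{i,j}\hat u_i\widehat{\boldsymbol F}^{(T)}_{ij}(\zeta_i-\zeta_j)_+ .\tag{10}
$$
Moreover $d^{-1}\log(\hat u_i\widehat{\boldsymbol F}^{(T)}_{ij})=W(\lambda_i)-c^{(T)}(\lambda_i,\lambda_j)+o(1)$ uniformly.

The nonzero terms on the right of (10) come from the compact set
$$
Z=\{(\lambda,\lambda'):W_2(\lambda)\ge s_1,\ W_2(\lambda')\le s_2\}.
$$
By (9) and Lemma 2(a), $\eta=\min_Zc^{(T)}>0$. On $Z$ we have $W_1(\lambda)-c^{(T)}(\lambda,\lambda')\le\chi_1-\eta$ and $W_2(\lambda)-c^{(T)}(\lambda,\lambda')\le W_2(\lambda')\le s_2$. The exponential rate of the right side is thus strictly below $\chi_1$.

For the left side, take $a,b$ attaining $\chi_1$ and a path from $a$ to $b$ of cost at most $S(a,b)+\epsilon$. Waiting at $a$ is free, so we may take its length to be a multiple of $T$. We have $\zeta(a)=s_1$, and $\zeta(b)=s_2$ because $W_2(b)\ge W(b)\ge\chi_1$.

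Hence $\zeta$ increases strictly over some block of $T$ steps, say from $\lambda$ to $\lambda'$. By (6), $W(\lambda)-c^{(T)}(\lambda,\lambda')\ge\chi_1-\epsilon$. The grid points nearest to $\lambda$ and $\lambda'$ then give the left side of (10) a rate of at least $\chi_1-\epsilon$. This is a contradiction for small $\epsilon$, and (8) follows by symmetry.

*Step 3: the balanced values are unique.* The Markov chain tree theorem states that the stationary mass of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed towards it, of the products of the transition rates. Apply it to the chain on $\mathcal A$ with rates $e^{-nS(a,b)}$. Equating the fluxes between $A_1$ and $A_2$ and letting $n\to\infty$ shows that $h$ also satisfies (8).

If $W-h$ were not constant on $\mathcal A$, let $A_1$ be the set where it attains its maximum $\delta$. Replacing $h$ by $W$ would add exactly $\delta$ to the left side of (8) and strictly less to the right side, which is impossible. So $W-h$ is constant, and (7) with $\max W=0$ gives $W=\ell_\alpha$. ∎

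**Remark 1.** For $\alpha=0$, the only property of the samples that is needed is
$$
\max_{i,n}\|X_d(\theta_i^{(n)})-e(\lambda_i)\|\to0 .\tag{11}
$$
The conclusion therefore also holds for dependent samples, such as MCMC output, that satisfy (11).

The limit under subexponential effort has a simple local form, proved in Appendix B.

**Proposition 1.** *Suppose that $M$ has a single fixed point $a$, which is interior to $\Lambda$, and that $Q$ is $C^2$ near $(a,a)$. Let $\mathcal I_o=-\nabla^2\ell(a)$ be positive definite. Let $\mathcal I_c=-\nabla_1^2Q(a|a)$, and let $\Gamma=\mathrm{Id}-\mathcal I_c^{-1}\mathcal I_o$ be the fraction of missing information. Then*
$$
\ell_0(a+v)=-\tfrac12\,v^{\mathsf T}\mathcal I_o(\mathrm{Id}+\Gamma)\,v+o(|v|^2).
$$

The eigenvalues of $\Gamma$ lie in $[0,1)$. The curvature is thus nearly doubled in the directions in which EM is slow.

## 4 Random effect models

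Consider
$$
\theta_k\sim\mathcal N(\lambda,1),\qquad y_k=\theta_k+\varepsilon_k,\qquad k=1,\dots,d,
$$
with independent errors from a known finite mixture of Gaussians and a flat prior on an interval $\Lambda$. The data are generated from the model at the interior point $\lambda=0$. Let $g$ be the density of $y_k-\lambda$, and let $Y\sim g$.

Assumption (Model) holds with $X_d=d^{-1}\sum_k\theta_k$, $H(\lambda,x)=\lambda x-\lambda^2/2$ and $\varphi_d=\pi_0$. By the law of large numbers and convexity, for almost every data sequence and all real $t$,
$$
d^{-1}\log\int e^{dtx}\mu_d(\mathrm dx)\to\frac{t^2}2+\ell(t),\qquad \ell(t)=\mathbb E\log\frac{g(Y-t)}{g(Y)} .
$$
The function $\ell$ is analytic, being a convolution of $\log g$ with a Gaussian mixture, up to a constant. It is uniquely maximized at $0$.

Because the limit is finite and differentiable, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle whose rate is its Legendre transform. Chernoff's bound supplies the sets $\mathcal X_t$.

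It follows that $e(\lambda)=\lambda+\ell'(\lambda)$, and the maximizer of $H(\cdot,x)$ is the projection of $x$ onto $\Lambda$. Fixed points are critical points of $\ell$ or endpoints, so (UniqueEM) and (FinFix) hold. Whenever $e(\lambda)\in\Lambda$,
$$
c_0(\lambda,\lambda')=\tfrac12\{\lambda'-\lambda-\ell'(\lambda)\}^2 .\tag{12}
$$
The fraction of missing information at $\lambda$ is $\gamma(\lambda)=e'(\lambda)=1+\ell''(\lambda)\ge0$. The two propositions below are proved in Appendix B.

### 4.1 A single mode

**Proposition 2.** *If $0$ is the only critical point of $\ell$ in $\Lambda$, and $0\le\gamma_-\le\gamma\le\gamma_+$ on $\Lambda$, then*
$$
(1+\gamma_+)\,\ell\le\ell_0\le(1+\gamma_-)\,\ell .
$$

For $\mathcal N(0,\sigma^2)$ errors, $\gamma=\sigma^2/(1+\sigma^2)$ is constant. Any design with $\alpha=0$ then gives
$$
\hat u(\lambda)=u(\lambda)^{1+\gamma}\,e^{o(d)}
$$
uniformly on $\Lambda$. For large $\sigma^2$, the method estimates nearly the square of the marginal likelihood.

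### 4.2 Several modes

The relative height of two modes is inferred from the depth of the valley between them, measured from either side. The two depths can be inflated by different factors.

**Proposition 3.** *Let the errors have law $(1-B^{-3})\,\mathcal N(0,1/5)+B^{-3}\,\mathcal N(-B,1)$, and let $\Lambda=[-1,B+1]$. For every sufficiently large $B$, the function $\ell_0$ has a unique maximizer $b$, and $b-B\to0$ as $B\to\infty$.*

Fix such a $B$. The exact empirical Bayes estimator converges to the true value $0$, and the exact posterior concentrates there. By Theorem 1, for every design with $\alpha=0$, the maximizer of $\hat u$ converges almost surely to $b$. The estimated posterior $\hat u/\int\hat u$ also concentrates at $b$.

## 5 Consistency theory

We now determine when the ratio $\rho=\hat u/u$ tends to one. This requires more precision than the exponential scale of Theorem 1. By (1) and (2),
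$$
\Big|\rho(\lambda)-\sum_if(\lambda,\lambda_i)\rho_i\Big|\le\Delta(\lambda)\max_i\rho_i,\qquad
\Delta(\lambda)=\sum_i\frac{u_i\,|\hat f-f|(\lambda_i,\lambda)}{u(\lambda)} .\tag{13}
$$
The terms of $\Delta$ are controlled by the next lemma, proved in Appendix A.

**Lemma 4.** *The function*
$$
r_\alpha(\lambda,\lambda')=\min_x\big\{I_\lambda(x)+D(x,\lambda')+\tfrac12(\alpha-I_\lambda(x))_+\big\}
$$
*is continuous, and $d^{-1}\log\mathbb E|\hat f-f|(\lambda_i,\lambda)\le-r_\alpha(\lambda_i,\lambda)+o(1)$ uniformly in $i$ and $\lambda$.*

### 5.1 Uniform consistency

Even above the threshold, many entries of $\widehat{\boldsymbol F}$ can be wrong by exponential factors. We show that the total flux across every cut of the grid is nevertheless accurate, and that this is enough.

Let $\Phi(\lambda,\lambda')=\ell(\lambda)-c_\infty(\lambda,\lambda')$, which is symmetric by (5). Define
$$
\beta(\lambda,\lambda')=\sup\ \min_k\Phi(\nu_{k-1},\nu_k),
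$$
where the supremum is over paths of at least one step from $\lambda$ to $\lambda'$. This function is continuous and symmetric, and $\Phi(\lambda,\lambda')\le\beta(\lambda,\lambda')\le\ell(\lambda')$.

Write $K^*=\max_\Lambda K$. We use the following strengthening of (UniqueEM). It holds in Section 4, and whenever $H$ is strictly concave in $\lambda$.

**(UniqueM)** The function $H(\cdot,x)$ has a unique maximizer $m(x)$ whenever $R(x)<\infty$.

**Lemma 5.** *If (UniqueM) holds and $\alpha>K^*$, then $\ell(\lambda)-r_\alpha(\lambda,\lambda')<\beta(\lambda,\lambda')$ for all $\lambda,\lambda'$.*

The proof is in Appendix C. The next theorem places no restriction on the fixed points of $M$.

**Theorem 2.** *If $\alpha<K^*$, then*
$$
\liminf_{d\to\infty}\ d^{-1}\log\frac{\sup_\Lambda\rho}{\inf_\Lambda\rho}>0\quad(a.s.).
$$
*If $\alpha>K^*$ and (UniqueM) holds, then*
$$
\lim_{d\to\infty}\ \sup_{\lambda\in\Lambda}\Big|\frac{\hat u(\lambda)}{u(\lambda)}-1\Big|=0\quad(a.s.).
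$$

*Proof.* Suppose that $K(\lambda')>\alpha$. By Lemma 2(b),
$$
\eta=\min_\lambda\{c_\alpha(\lambda,\lambda')-\ell(\lambda)+\ell(\lambda')\}>0.
$$
Then (2) and Lemma 3 give $\rho(\lambda')\le e^{-d\eta+o(d)}\max_i\rho_i$, which proves the first claim.

For the second claim, Lemma 5 and compactness give $\eta>0$ with $\ell(\lambda)-r_\alpha(\lambda,\lambda')\le\beta(\lambda,\lambda')-4\eta$ everywhere. Let $\Lambda^e$ be the union of $\Lambda^s$ and a $d^{-2}$-net of $\Lambda$ of polynomial size. By Lemma 4, Markov's inequality and Borel–Cantelli, almost surely for large $d$,
$$
u_i\,|\hat f-f|(\lambda_i,\lambda)\le e^{d\{\beta(\lambda_i,\lambda)-3\eta\}}\qquad\text{for all } i \text{ and } \lambda\in\Lambda^e.\tag{14}
$$

For a proper nonempty set $U$ of indices, put
$$
C(U)=\sum_{i\in U,\,j\notin U}u_i\boldsymbol F_{ij},\qquad \hat C(U)=\sum_{i\in U,\,j\notin U}u_i\widehat{\boldsymbol F}_{ij}.
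$$
By (1), $C(U)=C(U^c)$. Let $i\in U$ and $j\notin U$, and round a nearly optimal path for $\beta(\lambda_i,\lambda_j)$ to the grid. One of its steps leaves $U$. By Lemma 3 and uniform continuity of $\Phi$, we get $C(U)\ge e^{d\{\beta(\lambda_i,\lambda_j)-\eta\}}$ for large $d$, uniformly in $U,i,j$. Summing (14) yields
$$
|\hat C(U)-C(U)|\le e^{-\eta d}\,C(U)\qquad\text{for all } U .
$$

Relabel the grid so that $\rho_1\ge\dots\ge\rho_L$, and take $U=\{1,\dots,k\}$. The stationary fluxes of $\widehat{\boldsymbol F}$ into and out of $U$ agree, so
$$
\rho_k\,\hat C(U)\le\sum_{i\in U,\,j\notin U}\hat u_i\widehat{\boldsymbol F}_{ij}=\sum_{i\notin U,\,j\in U}\hat u_i\widehat{\boldsymbol F}_{ij}\le\rho_{k+1}\,\hat C(U^c).
$$
Consequently
$$
\frac{\rho_1}{\rho_L}\le\Big(\frac{1+e^{-\eta d}}{1-e^{-\eta d}}\Big)^L\to1.
$$
The normalization forces $\rho_L\le1\le\rho_1$, so $\rho\to1$ uniformly on $\Lambda^s$.

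Since $\beta(\lambda_i,\lambda)\le\ell(\lambda)$, (14) also gives $\max_{\Lambda^e}\Delta\to0$. By (13), $\rho\to1$ uniformly on $\Lambda^e$.

Finally, all sampled values of $X_d$ eventually lie in $\mathcal X_{\alpha+1}$, so $\log\hat u$ has Lipschitz constant $O(d)$. By the proof of Lemma 1, $\log u$ is uniformly within $o(1)$ of a function with the same property. The convergence therefore extends from the net to $\Lambda$. ∎

If $K^*=0$, then $e(M\lambda)=e(\lambda)$ for all $\lambda$, and so $M\circ M=M$. Thus uniform relative accuracy requires exponentially many samples unless EM stops after one step from every starting point. The first claim of the theorem does not depend on how $\hat u$ is normalized.

### 5.2 Pointwise consistency

With a single fixed point, we can say where the estimate is accurate for any budget. The relevant quantity is the largest rate along the EM orbit,
$$
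\bar K(\lambda)=\sup_{n\ge0}K(M^n\lambda).
$$

**Theorem 3.** *Suppose that $M$ has a single fixed point $a$. Then $\ell_\alpha\le\ell$, with equality at $\lambda$ if and only if $\bar K(\lambda)\le\alpha$. Almost surely,*
$$
\frac{\hat u(\lambda)}{u(\lambda)}\to1\ \text{ if }\alpha>\bar K(\lambda),\qquad
\frac{\hat u(\lambda)}{u(\lambda)}\to0\ \text{ exponentially fast if }\alpha<\bar K(\lambda).
$$

*Proof.* By (4), $a$ is the unique maximizer of $\ell$ and $\ell\circ M^n$ increases to $0$. By Dini's theorem, $M^n\to a$ uniformly. Summing Lemma 2(b) along paths gives $\ell_\alpha=-S_\alpha(a,\cdot)\le\ell$.

If $\bar K(\lambda)\le\alpha$, the path $a,M^n\lambda,M^{n-1}\lambda,\dots,\lambda$ costs $c_\alpha(a,M^n\lambda)+\ell(M^n\lambda)-\ell(\lambda)$. This tends to $-\ell(\lambda)$, so equality holds.

Conversely, suppose that $\ell_\alpha(\lambda)=\ell(\lambda)$. By (6), some $\nu$ satisfies
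$$
\ell(\lambda)=\ell_\alpha(\nu)-c_\alpha(\nu,\lambda)\le\ell(\nu)-c_\alpha(\nu,\lambda)\le\ell(\lambda).
$$
Hence $\nu=M\lambda$, $K(\lambda)\le\alpha$ and $\ell_\alpha(M\lambda)=\ell(M\lambda)$. Induction gives $\bar K(\lambda)\le\alpha$. Theorem 1 now yields the exponential decay when $\alpha<\bar K(\lambda)$. It also yields $\sup_\Lambda\rho\le e^{o(d)}$.

It remains to treat $\alpha>\bar K(\lambda)$. Since $K\circ M^n\to0$ uniformly, $\bar K$ is continuous. Choose $\epsilon>0$ and $s<\alpha$ so that $V=\bar K-\epsilon\ell$ satisfies $V(\lambda)<s$, and let $G=\{V\le s\}$.

For $\nu\in G$ we have $V(M\nu)<s$, so $c_\infty>0$ on $G\times\{V\ge s\}$. We also have $K(\nu)<\alpha$. By (5), it follows that for every $\nu'\in\Lambda$,
$$
r_\alpha(\nu',\nu)-\ell(\nu')+\ell(\nu)=\min_x\big\{I_\nu(x)+D(x,\nu')+\tfrac12(\alpha-I_{\nu'}(x))_+\big\}>0 .
$$
Compactness, Lemmas 3 and 4, Markov's inequality and Borel–Cantelli now give $\eta>0$ such that, almost surely for large $d$,
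$$
\Delta(\nu)\le e^{-3\eta d},\qquad\sum_{j:\,\lambda_j\notin G}f(\nu,\lambda_j)\le e^{-3\eta d},\qquad \nu\in(G\cap\Lambda^s)\cup\{\lambda\}.
$$

Hold the samples fixed, and run the griddy Gibbs chain $(\xi_k)$ from $\xi_0=\lambda$. Then $\mathbb P(\xi_k\notin G)\le ke^{-3\eta d}$, and telescoping (13) gives
$$
|\rho(\lambda)-\mathbb E\rho(\xi_n)|\le n^2e^{-3\eta d}\sup_\Lambda\rho .
$$
This tends to zero for $n=\lceil e^{\eta d}\rceil$.

Choose $T$ with $\max_\nu c_\infty(M^{T-1}\nu,a)\le\eta/4$. For large $d$ and any starting point, the chain is at the grid point nearest to $a$ after $T$ steps with probability at least $e^{-\eta d/2}$. By coupling, the law of $\xi_n$ is within $(1-e^{-\eta d/2})^{\lfloor n/T\rfloor}$ of stationarity in total variation. This bound is superexponentially small. The stationary mean of $\rho$ is $L^{-1}\sum_iu_i\rho_i=1$, so $\rho(\lambda)\to1$. ∎

**Example 1.** For Gaussian errors in Section 4, $M\lambda=\gamma\lambda$ and $\ell(\lambda)=-(1-\gamma)\lambda^2/2$. By (4), $\bar K=K=\gamma(1-\gamma)|\ell|$. With $N=e^{\alpha d+o(d)}$ samples and $\alpha>0$, the estimator is therefore accurate down to likelihood ratios
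$$
u(\lambda)/u(0)\approx N^{-1/\{\gamma(1-\gamma)\}},
$$
and no further. This range always reaches $N^{-4}$, whereas a histogram of $N$ posterior draws reaches only $N^{-1}$.

### 5.3 Comparison with the Vardi estimator

The samples do contain enough information to recover $\ell$, as one expects from path sampling (Gelman and Meng, 1998). For $N_i=1$, the Vardi estimator $(\tilde u_j)$ minimizes
$$
\frac1L\sum_i\log\sum_j\frac{\psi_{\lambda_j}(\theta_i)}{\tilde u_j}+\frac1L\sum_j\log\tilde u_j\tag{15}
$$
subject to $\sum_j\tilde u_j=L$. Its first-order conditions say that it is interpolated by
$$
\tilde u(\lambda)=\sum_i\frac{\psi_\lambda(\theta_i)}{\sum_j\psi_{\lambda_j}(\theta_i)/\tilde u_j}.
$$

**Proposition 4.** *Suppose that $N_i=1$ and that the empirical distribution of the grid converges weakly to a measure $w$ with support $\Lambda$. Then $d^{-1}\log\tilde u\to\ell$ uniformly, almost surely.*

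*Proof.* The sampled values of $X_d$ eventually lie in $\mathcal X_1$, so the functions $d^{-1}\log\tilde u$ are equi-Lipschitz. Let $W$ be a subsequential uniform limit; it satisfies $\max W=0$.

Remove the constant terms $\log\varphi_d(\theta_i)$ from (15) and divide by $d$. By (11), which is verified in Appendix A, the result converges to
$$
\int\Big[\max_{\lambda'}\{Q(\lambda'|\lambda)-W(\lambda')\}+W(\lambda)\Big]w(\mathrm d\lambda).
$$
The integrand is continuous and at least $Q(\lambda|\lambda)$. By (3), the competitor $(u_j)$ attains the limit $\int Q(\lambda|\lambda)\,w(\mathrm d\lambda)$. The integrand must therefore equal $Q(\lambda|\lambda)$ everywhere, which means that $W$ satisfies (3). Hence $\nabla W=\nabla\ell$, and the normalization gives $W=\ell$. ∎

## 6 Discussion

We have identified the large-data limit of functional EMUS and the exponential order of the sample size at which it becomes consistent. These results are compatible with the fixed-model theory of Papaspiliopoulos et al. (2026). They show that the limits of dense grids and of large data do not commute.

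The practical consequence concerns grids that span a wide range of log-likelihood values, as in comparisons of distant modes or tail profiles. There the leading error is deterministic, so independent runs agree with each other on the exponential scale while being wrong. Replacing EMUS by the Vardi estimator changes the limit in this regime, and not only the variance.

Several questions remain open. For $\alpha=0$, our results do not describe the relative error within $O(d^{-1/2})$ of a single mode, so they do not count against grids that shrink at this rate. We have not treated relative error exactly at the threshold, exponentially large grids, or dependent samples with $\alpha>0$.

## A Appendix for the Large Deviation Estimates

### A.1 Proof of Lemma 1

Write $z_C(\lambda)=\int_Ce^{dH(\lambda,x)}\mu_d(\mathrm dx)$. Applying (LDP) on small balls gives
$$
\limsup d^{-1}\log z_C(\lambda)\le\sup_CJ(\lambda,\cdot),\qquad\liminf d^{-1}\log z_O(\lambda)\ge\sup_OJ(\lambda,\cdot)
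$$
for compact $C$ and open $O$. Since $z_{\mathcal X_1}/z_{\mathcal X}\to1$ uniformly, taking $C=\mathcal X_1$ and $O=\mathcal X$ shows that $d^{-1}\log z_{\mathcal X}\to\ell$ and that $\ell$ is finite.

The functions $d^{-1}\log z_{\mathcal X_1}$ are equi-Lipschitz, so the convergence is uniform and $\ell$ is continuous. By (FineGrid), the normalization of $u$ contributes a factor $e^{o(d)}$. This proves part 1.

The two bounds and the sets $\mathcal X_t$ give part 3 for constant sequences. The lower bound for the complement of $\mathcal X_t$ shows that $\{I_\lambda<t\}\subset\mathcal X_t$. Part 2 follows by joint lower semicontinuity. Finally, $\pi_{\nu_d}/\pi_\lambda=e^{o(d)}$ uniformly on each set $\{X_d\in\mathcal X_t\}$, which gives part 3 in general. ∎

### A.2 Continuity of the costs

The function $c_0$ is continuous, and choosing $x=e(\lambda)$ gives $c_\alpha\le c_0$ and $r_\alpha\le c_0+\alpha/2$. All the minimizations can thus be restricted to a compact set as in part 2 of Lemma 1. Their objectives are jointly lower semicontinuous, so the minima are attained and are lower semicontinuous in $(\lambda,\lambda')$.

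The functions $c_\infty$ and $r_\alpha$ are infima of continuous functions of $(\lambda,\lambda')$, so they are also upper semicontinuous. For $0<\alpha<\infty$, move a minimizer $x$ slightly towards $e(\lambda)$. By convexity, this makes the constraint strict and does not increase $I_\lambda$, while $D$ changes arbitrarily little. The new point is feasible for all nearby $\lambda$, so $c_\alpha$ is upper semicontinuous too. ∎

### A.3 Proof of Lemmas 3 and 4

By (FineGrid), uniformly in $\lambda$ and on $\{X_d\in\mathcal X_t\}$,
$$
d^{-1}\log\kappa(\theta,\lambda)=-D(X_d(\theta),\lambda)+o(1).\tag{16}
$$
The costs are continuous and $\Lambda$ is compact. Uniformity therefore follows if we treat arguments that converge, along a subsequence of $d$, to some pair $(\lambda,\lambda')$.

Fix $\epsilon>0$, and cover $\mathcal X_t$ by finitely many compact subsets $C_s$ on which $D(\cdot,\lambda')$ varies by at most $\epsilon$. Let $x_s$ minimize $I_\lambda$ on $C_s$, and write $I_s=I_\lambda(x_s)$ and $D_s=D(x_s,\lambda')$. By Lemma 1, a sample falls in $C_s$ with probability at most $e^{-dI_s+o(d)}$. Sets with $I_s=\infty$ are superexponentially unlikely and can be ignored.

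*The exact kernel.* When its second argument is on the grid, $\kappa\le1$. The complement of $\mathcal X_t$ is then negligible for large $t$. Since $D$ is continuous and nonnegative, Varadhan's lemma (Dembo and Zeitouni, 1998, Theorem 4.3.1) gives
$$
d^{-1}\log\mathbb Ee^{-dD(X_d,\lambda')}\to-\min_x\{I_\lambda(x)+D(x,\lambda')\}.
$$
With (16), this proves the first claim of Lemma 3.

*The mean absolute error.* For an average $\bar Y$ of $N$ independent copies of $Y\ge0$,
$$
\mathbb E|\bar Y-\mathbb EY|\le\min\{2\,\mathbb EY,\ (\mathbb EY^2/N)^{1/2}\}.
$$
Split $\kappa$ over disjoint subsets of the $C_s$ and the complement of $\mathcal X_t$. For large $d$, piece $s$ contributes at most
$$
\exp\big[-d\{D_s+\max(I_s,(I_s+\alpha)/2)-2\epsilon\}\big]\le e^{-d\{r_\alpha(\lambda,\lambda')-2\epsilon\}}.
$$
For the complement, use $u_i\,\kappa(\theta,\nu)\,\pi_{\lambda_i}(\theta)\le u(\nu)\,\pi_\nu(\theta)$, valid for all $\nu\in\Lambda$. Its contribution is at most $2e^{-td}\sup u/\inf u$, which is negligible for large $t$. This proves Lemma 4.

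*The estimated kernel.* Take $t=\alpha+1$. By Borel–Cantelli, all sampled values of $X_d$ eventually lie in $\mathcal X_t$. The functions $d^{-1}\log\hat f(\lambda_i,\cdot)$ are then equi-Lipschitz, so it suffices to treat a fixed $\lambda'$.

We show that a deviation larger than $4\epsilon$ has exponentially small probability along every convergent sequence of grid points. By compactness, the probability is then exponentially small uniformly in $i$. A union bound and Borel–Cantelli complete the proof. The assertions below hold outside events of exponentially small probability.

For the upper bound, no sample falls in a set $C_s$ with $I_s>\alpha$. By Markov's inequality, the fraction of samples in any other $C_s$ is at most $e^{-d(I_s-\epsilon)}$. Hence $\hat f\le e^{-d\{c_\alpha(\lambda,\lambda')-3\epsilon\}}$.

For the lower bound with $\alpha>0$, use A.2 to choose $x$ with $I_\lambda(x)<\alpha$ and $I_\lambda(x)+D(x,\lambda')\le c_\alpha(\lambda,\lambda')+\epsilon$. Take a neighbourhood of $x$ on which $D(\cdot,\lambda')\le D(x,\lambda')+\epsilon$. The number of samples in it is binomial with mean at least $N_ie^{-dI_\lambda(x)-o(d)}$, which grows exponentially. By Chebyshev's inequality, the number is at least half its mean. Hence $\hat f\ge e^{-d\{c_\alpha(\lambda,\lambda')+3\epsilon\}}$.

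For $\alpha=0$, all the samples lie in any given neighbourhood of $e(\lambda)$, because $I_\lambda$ is bounded away from zero outside it. This gives the same lower bound, and it also proves (11). ∎

## B Appendix on the Shape of the Limit

### B.1 Proof of Proposition 1

By (3), $\ell-Q(\cdot|a)$ is minimized at $a$, so $\mathcal I_c\succeq\mathcal I_o$. Thus $\Gamma$ is self-adjoint for the norm $\|v\|^2=v^{\mathsf T}\mathcal I_cv$, with spectrum in $[0,1)$.

Differentiating $\nabla\ell(\lambda)=\nabla_1Q(\lambda|\lambda)$ shows that the mixed derivative of $Q$ at $(a,a)$ is $\mathcal I_c-\mathcal I_o$. The implicit function theorem then gives $M(a+v)=a+\Gamma v+o(|v|)$. Hence
$$
c_0(a+v,a+v')=\tfrac12\|v'-\Gamma v\|^2+o(|v|^2+|v'|^2).
$$
Let $q(v)=\frac12(\|v\|^2-\|\Gamma v\|^2)=\frac12v^{\mathsf T}\mathcal I_o(\mathrm{Id}+\Gamma)v$. Expanding the squares gives
$$
\tfrac12\|v'-\Gamma v\|^2=q(v')-q(v)+\tfrac12\|v-\Gamma v'\|^2 .\tag{17}
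$$
Along the path $a,\ a+\Gamma^nv,\dots,a+\Gamma v,\ a+v$, the last term of (17) vanishes after the first step. Letting $n\to\infty$ gives $S_0(a,a+v)\le q(v)+o(|v|^2)$.

For $0<\epsilon<1$, the form $\epsilon\|v'-\Gamma v\|^2+(1-\epsilon)\|v-\Gamma v'\|^2$ is positive definite. So (17) gives
$$
c_0(a+v,a+v')\ge(1-\epsilon)\{q(v')-q(v)\}
$$
for $v,v'$ in a neighbourhood of zero. By Lemma 2(b), paths from $a$ of sufficiently small cost stay in the corresponding neighbourhood of $a$. Summing along them gives $S_0(a,a+v)\ge(1-\epsilon)q(v)$ for small $v$. ∎

### B.2 Proof of Proposition 2

The map $e$ is nondecreasing and $\ell'(\lambda)$ has the sign of $-\lambda$, so $e(\lambda)$ lies between $0$ and $\lambda$. Thus (12) applies everywhere and $0$ is the only fixed point. For any real $s,v,\bar\gamma$,
$$
\tfrac12(v-s)^2+(1+\bar\gamma)\{sv+\tfrac12(\bar\gamma-1)v^2\}=\tfrac12(s+\bar\gamma v)^2 .
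$$
We use this with $s=\ell'(\lambda)$ and $v=\lambda'-\lambda$.

For $\bar\gamma=\gamma_-$, Taylor's theorem gives $c_0(\lambda,\lambda')\ge(1+\gamma_-)\{\ell(\lambda)-\ell(\lambda')\}$. Summing along paths proves the upper bound on $\ell_0$.

For the lower bound, set $\nu_0=\lambda$. By the intermediate value theorem, there is $\nu_{k+1}$ between $0$ and $\nu_k$ with $\ell'(\nu_{k+1})+\gamma_+(\nu_k-\nu_{k+1})=0$. The sequence is monotone and its limit is a critical point, so $\nu_k\to0$. The identity with $\bar\gamma=\gamma_+$ gives
$$
c_0(\nu_{k+1},\nu_k)\le(1+\gamma_+)\{\ell(\nu_{k+1})-\ell(\nu_k)\}.
$$
Summing yields $S_0(0,\lambda)\le-(1+\gamma_+)\ell(\lambda)$. ∎

### B.3 Proof of Proposition 3

In this proof, asymptotic notation refers to $B\to\infty$. Write $g=g_1+g_2$ with
$$
g_1=(1-B^{-3})\,\mathcal N(0,6/5),\qquad g_2=B^{-3}\,\mathcal N(-B,2).
$$
Set $\omega=(g_1/g)(Y-\lambda)$, $s_1=5(Y-\lambda)/6$ and $s_2=(Y-\lambda+B)/2$. Then
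$$
\ell'(\lambda)=\mathbb E[s_2+\omega(s_1-s_2)],\qquad
\ell''(\lambda)=\mathbb E\big[-\tfrac12-\tfrac13\omega+\omega(1-\omega)(s_1-s_2)^2\big].
$$

Let $t=4B/9$. We have
$$
\log\frac{g_2}{g_1}(y-\lambda)=\tfrac5{12}(\lambda-y)^2-\tfrac14(B-\lambda+y)^2+O(\log B),
$$
and $\frac5{12}(\frac49)^2>\frac14(\frac59)^2$. So there is $\delta>0$ such that, for large $B$, we have $\omega\le e^{-\delta B^2}$ whenever $\lambda\in[t,B+1]$ and $|Y|\le\delta B$. Also $\mathbb E[(B^2+Y^2);|Y|>\delta B]=O(1/B)$ and $\mathbb EY=-B^{-2}$. Uniformly on $[t,B+1]$, it follows that
$$
e(\lambda)=\frac{\lambda+B}2+o(1),\qquad\gamma(\lambda)=\frac12+o(1).
$$
Hence $e$ maps $[t,B+1]$ into itself and is a contraction there with constant $\bar\gamma=1/2+o(1)$. Its fixed point is $b=B+o(1)$.

The same calculation with the components exchanged gives $\ell'(-1)=5/6+o(1)$, so $-1$ is not a fixed point. The remaining fixed points are therefore critical points in $(-1,t)$, and they include $0$.

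From any such point $a$, jump to $t$ and then follow the EM orbit, which converges to $b$. By (12),
$$
S_0(a,b)\le\tfrac12(t+1)^2=\big(\tfrac8{81}+o(1)\big)B^2 .
$$

In the other direction, let $\lambda\in[t,B+1]$, $v=|\lambda-b|$ and $v'=|\lambda'-b|$. By (12) and the scalar case of (17),
$$
c_0(\lambda,\lambda')\ge\tfrac12(v'-\bar\gamma v)_+^2\ge\tfrac12(1-\bar\gamma^2)(v'^2-v^2).
$$
Sum this along a path from $b$ until the path ends or first leaves $[t,B+1]$. This gives, for every $\lambda\in\Lambda$,
$$
S_0(b,\lambda)\ge\tfrac12(1-\bar\gamma^2)\min\{|\lambda-b|,\ b-t\}^2 .\tag{18}
$$
In particular, $S_0(b,a)\ge(\frac{25}{216}+o(1))B^2$ for every fixed point $a\ne b$.

Since $25/216>8/81$, the balance equation (8) with $A_2=\{b\}$ gives $\ell_0(a)<\ell_0(b)$ for all these $a$, once $B$ is large. By (7) and (18), $b$ is the unique maximizer of $\ell_0$. ∎

## C Appendix for Uniform Consistency

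*Proof of Lemma 5.* Let $x$ attain $r_\alpha(\lambda,\lambda')$. By (5), we can set
$$
v=J(\lambda,x)-D(x,\lambda')=J(\lambda',x)-D(x,\lambda).
$$
Then $v\le\Phi(\lambda,\lambda')\le\beta(\lambda,\lambda')$, and
$$
\ell(\lambda)-r_\alpha(\lambda,\lambda')=v-\tfrac12(\alpha-I_\lambda(x))_+.
$$
This settles the case $I_\lambda(x)<\alpha$. Assume from now on that $I_\lambda(x)\ge\alpha>K^*$. We must show that $v<\beta(\lambda,\lambda')$.

First, $v<\ell(\lambda)$ because $I_\lambda(x)>0$. Also $v<\ell(\lambda')$. Indeed, equality would force $x=e(\lambda')$ and $\lambda=M\lambda'$, and hence $I_\lambda(x)=K(\lambda')\le K^*$.

Next, let $\nu\in\{\lambda,\lambda'\}$, and let $x'$ lie on the segment from $x$ to $e(\nu)$. By concavity, $J(\nu,x')\ge J(\nu,x)\ge v$. If $m(x')=\nu$, then $\ell(m(x'))>v$ by the preceding paragraph. Otherwise (UniqueM) gives
$$
\ell(m(x'))\ge J(m(x'),x')>J(\nu,x')\ge v .
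$$
The map $m$ is continuous on $\{R<\infty\}$, since its graph is closed there and $\Lambda$ is compact. The image of the two segments under $m$ is therefore a continuous curve from $M\lambda$ to $M\lambda'$ on which $\min\ell>v$.

For two nearby points $\nu,\nu'$ of this curve, consider the path $\nu,M\nu,\nu'$. Its first step has $\Phi(\nu,M\nu)=\ell(\nu)$. By symmetry and uniform continuity of $\Phi$, the value of its second step is arbitrarily close to $\ell(\nu)$ when $\nu'$ is close enough to $\nu$. A fine subdivision of the curve thus gives a finite path from $M\lambda$ to $M\lambda'$ on which $\Phi>v$.

Finally, $\Phi(\lambda,M\lambda)=\ell(\lambda)>v$ and $\Phi(M\lambda',\lambda')=\ell(\lambda')>v$. Adding these two steps gives $\beta(\lambda,\lambda')>v$. ∎
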